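# Control Without Obstacles: Tilting an Empty Box Rearranges Almost All of a Random 3D Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that obey a single global signal, and slide until they are blocked, are usually controlled by designing obstacles for them. In the plane some design is necessary: a swarm settled in an empty rectangle only runs through the powers of one permutation. We prove that in three dimensions almost every swarm of constant density can do without obstacles.

Fill each cell of an empty $n\times n\times n$ box independently with a fixed probability $p\in(0,1)$, and let the $N$ robots settle into a corner. With probability tending to 1, every even permutation of a region holding all but $o(N)$ of the robots can be performed in $O(N^{4/3}\log N)$ moves, with every other robot returning to its place. The moves can be computed in polynomial time from the initial configuration. Odd permutations are impossible, and some even ones need $\Omega(N\log N)$ moves. For the same swarms, polynomially many random moves shuffle almost all robots uniformly, up to parity.

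## I. Introduction

Very small robots are often driven by an external field that gives all of them the same command. Becker, Demaine, Fekete and McLurkin [1] modeled this by *force-field moves*, in which every robot slides in a common direction until it is stopped. They showed that carefully placed obstacles let such moves permute an array of robots arbitrarily, and they named three-dimensional control as a problem for future work.

The obstacles have to be fabricated at the scale of the robots, and the robots have to be loaded into the right cells. This paper asks whether both steps can be skipped: *if robots are scattered at random in a plain box, can global moves alone rearrange them at will?*

In two dimensions the answer is no. We show that in three dimensions it is yes, up to parity and a vanishing fraction of the robots, for a cubical box filled at any fixed density. The slightly uneven surface of the settled swarm takes the place of the obstacles. It supplies conveyor belts, elevators, and a mechanism that cycles three robots and restores all the others.

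### A. Problem Definition

We use the model of [1] with a third axis and no obstacles.

1. The workspace is the grid $[n]^3$, where $[n]=\{1,\dots,n\}$, enclosed by six walls.
2. Each cell independently holds a labeled unit-cube robot with probability $p$. Here $0<p<1$ is fixed, and $N$ is the number of robots.
3. A *move* is one of the six directions $\pm x,\pm y,\pm z$. All robots slide that way until a wall or a stopped robot blocks them.
4. The moves $\langle -z,-x,-y\rangle$ settle the robots into a *pile*. The controller knows the configuration, and must return the pile to the same corner with its robots in a prescribed arrangement.

An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. Implied constants may depend on $p$. For $p=1/2$, all occupancy patterns are equally likely.

Section II reviews related work, and Section III states the main theorem. Section IV describes the shape of a typical pile. Section V finds the gadgets inside that shape and proves the theorem. Section VI treats limits and random commands, and Section VII concludes.

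## II. Related Work

*1) Designed worlds.* The constructions of [1], [2] realize any one permutation in four moves, or all permutations in $O(N^2)$ moves each, using $O(N)$ obstacles. Zhang et al. [3] reduced the area to $O(N)$. Fekete et al. [4] recently obtained hole-free worlds. For square arrays these take $O(N^2)$ moves in area $O(N)$, or an optimal $O(N\log N)$ moves in area $O(N^{3/2})$. In a given planar world, deciding reconfiguration is PSPACE-complete [5], even without holes [4]. All of these results depend on specially shaped boundaries or obstacles.

*2) Empty worlds.* Akitaya et al. [6] studied labeled tiles tilted in an empty rectangle, where the motion of a settled configuration is governed by one permutation. Our reflections $X,Y,Z$ extend that setting to three dimensions. The closest positive result is due to Akitaya, Löffler and Viglietta [7]. They determine the permutations obtainable in the plane by *line pushes*, which generically are the even permutations outside a fixed core. Line pushes advance by one unit at a time, a precision that force-field moves lack. We know of no earlier controllability theorem for maximal moves in an empty box.

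*3) Permutation puzzles.* Our last step follows a classical pattern: find one 3-cycle, then spread it by conjugation [8]–[10]. Obtaining a 3-cycle as a commutator is also classical. The theorem resembles Dixon's result that two random permutations almost always generate at least the alternating group [11]. That result does not apply here, because our generators reverse entire lines and their randomness is confined to the surface of the pile.

## III. Permutations in an Empty Box

### A. Moves as Reflections

Write $\bar x=n+1-x$, and call $z$ the *level* of the cell $(x,y,z)$. Intervals below are sets of integers.

Let $H(i,j)$ be the number of robots initially in column $(i,j)$. These numbers are independent with law $\mathrm{Bin}(n,p)$. Put
$$C_j(z)=\#\{i:H(i,j)\ge z\},\qquad b(x,z)=\#\{j:C_j(z)\ge x\}.$$
The three settling moves produce the pile $P=\{(x,y,z):y\le b(x,z)\}$. Since $b$ is nonincreasing in both arguments, $P$ is closed under decreasing any coordinate. It therefore has row lengths $a$ and column heights $h$, both nonincreasing, with
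$$(x,y,z)\in P\iff x\le a(y,z)\iff y\le b(x,z)\iff z\le h(x,y).$$
Here $a(y,z)$ is the $y$-th largest of $C_1(z),\dots,C_n(z)$. The heights $h$ are a rearrangement of the numbers $H$, because horizontal moves preserve the size of every level.

From now on, measure coordinates from the three walls on which the pile currently rests. A move toward one of these walls does nothing. A move away from one of them leaves the shape $P$ unchanged and applies one of the involutions
$$\begin{aligned}X(x,y,z)&=(a(y,z)+1-x,\;y,\;z),\\ Y(x,y,z)&=(x,\;b(x,z)+1-y,\;z),\\ Z(x,y,z)&=(x,\;y,\;h(x,y)+1-z).\end{aligned}$$
We compose from right to left. A word in $X,Y,Z$ returns the pile to its original corner exactly when each letter occurs an even number of times. The *cost* of a permutation of $P$ is the length of a shortest such word that realizes it. Conjugating by any word $u$ increases the cost by at most $2|u|$.

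### B. The Main Theorem

Let $\eta=n^{-0.01}$. Define the *display* $\mathcal D$ as the set of cells with
$$\eta n\le\min(x,\bar x)\le \tfrac n2-\eta n,\qquad \min(y,\bar y)\le\tfrac n2-\eta n,\qquad \eta n\le z\le pn-\eta n.$$
It consists of four solid blocks and does not depend on the random filling.

**Theorem 1.** *Fix $0<p<1$. With high probability the following hold.*

1. *The display $\mathcal D$ lies in $P$ and contains all but $O(n^{2.99})=o(N)$ of the robots.*
2. *Every even permutation of $\mathcal D$, extended by the identity on $P\setminus\mathcal D$, has cost $O(N^{4/3}\log N)$.*
3. *A move sequence of this length can be computed in polynomial time from $P$ and the permutation.*

If the robots are colored and two robots of $\mathcal D$ share a color, parity is no restriction. The box can then show every three-dimensional picture on $\mathcal D$ that uses the colors present there.

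## IV. Typical Piles

All probability needed for Theorem 1 is in this section. Put
$$M=h(1,1),\quad m=h(n,n),\quad w=M-m,\quad \ell=\sqrt{p(1-p)\,n\ln n},$$
$$z_0=\lfloor pn\rfloor,\quad n_0=\lfloor n/2\rfloor,\quad I=[n^{0.4},\,3n/4].$$
The levels $z\le m$ are full $n\times n$ squares. Call $y$ *regular* if $1\le y\le n/2-\eta n$. Three differences measure the asymmetry of the pile:
$$\varepsilon(y,z)=a(y,z)-a(\bar y,z),\qquad \delta(x,y)=h(x,y)-h(x,\bar y),\qquad d(x,y)=h(x,y)-h(\bar x,y).$$

Let $q(z)=\Pr[H\ge z]$, $r(z)=\min(q(z),1-q(z))$ and $v(z)=nq(z)(1-q(z))$. For fixed $z$, the $C_j(z)$ are independent with law $\mathrm{Bin}(n,q(z))$ and variance $v(z)$.

The de Moivre–Laplace theorem with moderate deviations [12, Ch. VII] gives, for $z=pn+u\ell$ with $|u|\le3$,
$$r(z)=n^{-u^2/2+o(1)},\qquad \Pr[H=z]=r(z)\,n^{-1/2+o(1)}.\tag{1}$$
This is uniform in $u$, and in $p$ bounded away from 0 and 1. In particular, in this range $r$ changes by a factor $1+o(1)$ over $O(n^{0.4})$ consecutive levels.

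**Lemma 2.** *Let $K\in\{n,n^2\}$. Let $o_1\le\dots\le o_K$ be the sorted values of $K$ independent $\mathrm{Bin}(n,p')$ samples, with $p'$ bounded away from 0 and 1.*

*(a) Whp, $o_{2k}-o_k\ge n^{0.4}$ for all $k\le K/4$.*

*(b) For large $n$, $\Pr[o_1=t]\le n^{-0.4}$ for every $t$.*

*The corresponding statements hold for the largest values.*

*Proof.* Let $\Psi$ be the distribution function of a sample, and let $t^*$ be largest with $K\Psi(t^*)\le n^{0.01}$. By (1), $K\Psi(t^*)\sim n^{0.01}$, and each value up to $t^*+n^{0.4}$ has probability at most $n^{-0.49+o(1)}/K$. Also $\Pr[o_1>t^*]\le e^{-K\Psi(t^*)}$. This proves (b).

Consider pairs of samples in which the first is at most $t^*$ and the second is within $n^{0.4}$ of the first. Their expected number is at most $n^{0.01+0.4-0.49+o(1)}=o(1)$. So whp there are none, which proves (a) whenever $o_k\le t^*$.

By Chernoff's bound, whp the number of samples that are at most $t$ is $(1\pm0.1)K\Psi(t)$ for every $t\ge t^*$. If $o_k>t^*$, this gives $K\Psi(o_k-1)<k/0.9$. By (1), at most $(1.1/0.9+o(1))k<2k$ samples are then at most $o_k+n^{0.4}$.

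For the largest values, subtract each sample from $n$. ∎

**Lemma 3.** *Whp the pile has the following properties, for every regular $y$.*

**(P1) Extremes.** *We have $M=pn+(2+o(1))\ell$, $m=pn-(2+o(1))\ell$ and $h(1,n)=pn+(\sqrt2+o(1))\ell$. Only column $(n,n)$ has height $m$. Every column other than $(1,1)$ has height at most $M-n^{0.4}$.*

**(P2) Low levels.** *For $z\le pn-\ell$, we have $a(n,z)\ge n-n^{0.6}$ and $a(1,z)-a(n,z)<n^{0.4}$. If also $z\ge pn-1.3\ell$, then $\varepsilon(y,z)\ge1$.*

**(P3) Middle level.** *All row lengths at level $z_0$ are within $n^{0.55}$ of $n/2$, and $\varepsilon(y,z_0)\ge n^{0.4}$. Their sorted values satisfy $o_{2k}-o_k\ge n^{0.4}$ for $k\le n/4$.*

**(P4) Elevators.** *We have $\delta(x,y)\le n^{0.4}$ for $x\in I$, and $\delta(x,y)\ge1$ for $n^{0.4}\le x\le n^{0.6}$. Every integer in $[n^{0.1},n^{0.18}]$ equals $\delta(x,y)$ for some $x\in I$.*

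**(P5) Slope.** *For $\eta n\le x\le n/2-\eta n/2$, we have $n^{0.4}\le d(x,y)\le0.3\ell$.*

**(P6) Belts.** *There is an interval $B_y\subseteq(m,pn-\ell]$ of at least $n^{0.48}$ levels on which $a(y,z)=n$ and $a(\bar y,z)=n-1$. We may take $B_1=(m,m+0.04\ell]$.*

**(P7) Centers.** *We have $h(n_0,1)=h(\bar n_0,1)$ and $h(1,n_0)=h(1,\bar n_0)$.*

*Proof.* Whp, three estimates hold simultaneously at all levels $z$.

- **(E1)** Every row length at level $z$ is within $(\sqrt{v(z)}+\ln n)\ln n$ of $nq(z)$. This is Bernstein's inequality.
- **(E2)** If $v(z)\ge n^{0.1}$ and $y$ is regular, then $a(y,z)\ge nq(z)+\eta\sqrt{v(z)}$ and $a(\bar y,z)\le nq(z)-\eta\sqrt{v(z)}$. Indeed, by Berry–Esseen, each $C_j(z)$ satisfies either given inequality with probability at least $1/2-\eta/2$. By Hoeffding's inequality, at least $n/2-\eta n$ of them do.
- **(E3)** If $n\Pr[H=z]\ge n^{0.05}$, then all rows satisfy $a(y,z)>a(y,z+1)$. Indeed, whp every $j$ has some $H(i,j)=z$, so that $C_j(z)>C_j(z+1)$.

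*(P1)–(P3).* The numbers $M$ and $m$ are the extremes of the $n^2$ samples $H(i,j)$, and $h(1,n)=\min_j\max_iH(i,j)$. So (1) and Lemma 2(a) give (P1).

For $z\le pn-\ell$ we have $n(1-q(z))\le n^{1/2+o(1)}$. If also $z\ge pn-1.3\ell$, then $v(z)\ge n^{0.15}$. Hence (E1) and (E2) give (P2). Since $q(z_0)=1/2+O(n^{-1/2})$, these estimates and Lemma 2(a) give (P3).

*(P4).* For $n^{0.4}\le x\le n-n^{0.4}$, put $x'=\min(x,n-x)$, and let $f=f(x)$ be the largest level with $nq(f)\ge x$. By (1), $nr(f)\sim x'$. Moreover, for $2\le k\le n^{0.4}$, we have $v(f\pm k)=\Theta(x')$, and
$$nq(f-k)-x\quad\text{and}\quad x-nq(f+k)\quad\text{are both}\quad kx'n^{-1/2+o(1)}.\tag{2}$$
For $k=\lceil n^{0.51}/\sqrt{x'}\rceil$, the quantities in (2) exceed the error in (E1). Thus, for every $y\in[n]$,
$$|h(x,y)-f(x)|\le\lceil n^{0.51}/\sqrt{x'}\rceil.\tag{3}$$
This gives $\delta\le n^{0.4}$ on $I$, and $\delta(n_0,y)<n^{0.1}$.

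For $x\le n^{0.6}$ and $k=\lceil n^{0.18}\rceil$, the quantities in (2) are at most $\sqrt x\,n^{-0.02+o(1)}$. This is less than the margin in (E2). So $a(y,f+k)\ge x>a(\bar y,f-k)$, and $\delta(x,y)\ge n^{0.18}$.

Now let $n^{0.6}-1\le x\le n/2$. If any row $y$ had $h(x,y)\ge h(x+1,y)+2$, the level $z=h(x,y)-1$ would satisfy $a(y,z)=a(y,z+1)=x$. But (1) and (3) give $n\Pr[H=z]\ge n^{0.1-o(1)}$, contradicting (E3). Hence $\delta(\cdot,y)$ changes by at most 1 per step in this range. It therefore takes every value in $[n^{0.1},n^{0.18}]$.

*(P5).* By (3), $d(x,y)=f(x)-f(\bar x)+O(n^{0.02})$. We have $\bar x-x\ge\eta n$, and $nq$ drops by $O(\sqrt n)$ per level. So $f(x)-f(\bar x)=\Omega(n^{0.49})$. By (1), both levels are within $(\sqrt{0.02}+o(1))\ell$ of $pn$, and $2\sqrt{0.02}<0.3$.

*(P6).* Let $D_i(z)=\#\{j:C_j(z)\le n-i\}$. The required row lengths occur exactly when
$$D_2(z)<y\le D_1(z)\le n-y.\tag{4}$$
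The variable $D_1(z)$ is binomial with success probability $\psi(z)=1-q(z)^n$. The variable $D_2(z)$ is binomial with success probability at most $\psi(z)^2$, as one sees by conditioning on the first $i$ with $H(i,j)<z$.

For regular $y\ge y_0=\lceil n^{0.1}\rceil$, put
$$B_y=\{z:(1+\eta/2)y\le n\psi(z)\le(1+\eta)y\}.$$
On this interval $n^{-0.9}\le\psi<1/2$. So $n^{-1.9}\le1-q\le1/n$, and (1) places $B_y$ inside $[pn-1.95\ell,\,pn-\ell]$. As a function of $1-q$, the quantity $\psi$ is concave and vanishes at 0. By (1), it therefore grows by a factor of at most $1+n^{-1/2+o(1)}$ per level, and $|B_y|\ge n^{0.48}$.

Chernoff's bound gives $D_2<y\le D_1\le(1+2\eta)y$, with failure probability $\exp(-\Omega(n^{0.08}))$ for each $y$ and $z\in B_y$. Regularity gives $(1+2\eta)y\le n-y$, so (4) holds.

At $z_1=\max B_{y_0}$, the mean of $D_2$ is $O(n^{-0.8})$. So whp $D_2(z)=0$ for all $z\le z_1$, and $B_{y_0}$ serves every $y<y_0$. For $y=1$, all of $(m,z_1]$ satisfies (4). By (P1), $z_1\ge m+0.04\ell$.

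*(P7).* If the first equality fails, then $a(1,z)\in[n_0,\bar n_0)$ for some $z$. This interval has at most two elements. By (E1) and (1), only $n^{0.01+o(1)}$ levels are candidates, and all have $q(z)=1/2+o(1)$. Lemma 2(b) bounds the total probability by $o(1)$.

If the second equality fails, then some $b(1,z)$ lies in the same interval. This variable has law $\mathrm{Bin}(n,1-(1-q(z))^n)$. By Hoeffding's inequality, only levels whose success probability is within $n^{-0.4}$ of $1/2$ matter. They satisfy $nq(z)=\ln2+O(n^{-0.4})$, so by (1) there are at most $n^{0.1+o(1)}$ of them. Each contributes probability $O(n^{-1/2})$. ∎

## V. Gadgets Without Obstacles

Fix a pile with properties (P1)–(P7), and let $n$ be large. The rest of the proof is deterministic.

### A. Four Translations

Define
$$\sigma=XYXY,\qquad\tau=ZYZY,\qquad\rho=ZXZX,\qquad\theta=ZXYZXY.$$
Away from the ends of the lines involved, these words act as translations. Their speed depends on position, and we will exploit that dependence.

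**Lemma 4.** *Let $(x,y,z)\in P$.*

- **(R1)** *If $a(\bar y,z)-a(n,z)<x\le a(n,z)$, then $\sigma$ adds $\varepsilon(y,z)$ to $x$.*
- **(R2)** *If $h(x,\bar y)-h(x,n)<z\le h(x,n)$, then $\tau$ adds $\delta(x,y)$ to $z$.*
- **(R3)** *If $z>w$, then $\rho(x,y,z)=(x^*,y,z+d(x^*,y))$, where $x^*=x+n-a(y,z)$.*
- **(R4)** *If $h(\bar x,\bar y)-m<z\le m$, then $\theta$ adds $h(x,y)-h(\bar x,\bar y)$ to $z$.*
- **(R5)** *The map $\sigma$ preserves levels and fixes every cell of level at most $m$. The maps $\tau^{\pm1}$ and $\theta$ change any level by at most $w$.*

*Proof.* In (R1) and (R2), the hypotheses say that both applications of $Y$ act on lines of length $n$, and so exchange $y$ and $\bar y$. The two remaining reflections compose to the stated translation.

In (R3), the first $X$ leads to the column $(n+1-x^*,y)$. Then $Z$ leads to a level at most $M-w=m$, where $X$ leads to the column $(x^*,y)$. In (R4), both applications of $XY$ take place on full levels.

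For (R5), $X$ and $Y$ preserve levels and commute on full levels. Two applications of $Z$ change a level by the difference of two column heights. ∎

### B. A Single 3-Cycle

We use the following classical fact. If the supports of two permutations $\alpha,\beta$ meet in exactly one point $c$, then $\alpha\beta\alpha^{-1}\beta^{-1}$ is a 3-cycle on $\{c,\alpha c,\beta c\}$. Indeed, $\alpha\beta\alpha^{-1}$ is $\beta$ conjugated by the transposition $(c\ \ \alpha c)$.

The support $S$ of $\sigma$ lies at the top of the pile, and its mirror image $T=Z(S)$ lies at the bottom. We drive $T$ upward until it touches $S$ in a single cell. This is possible because the tallest column is strictly faster than all others.

**Lemma 5.** *There is a 3-cycle of cost $O(n)$ on $\{c,\sigma c,e\}$, where $c=(x,1,m+1)$ for some $x\in I$, and $e$ has level at most $m$.*

*Proof.* By (R5), cells of $S$ have level above $m$, so cells of $T$ have level at most $w$. By (P6) and (R1),
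$$\sigma(x,1,z)=(x+1,1,z)\qquad(x<n,\ z\in B_1).\tag{5}$$
In particular $(1,1,m+1)\in S$, so $(1,1,w)\in T$. Call the robot in this cell the *leader*. We follow all robots that start in $T$ through three stages.

**(Stage 1) Race.** By (P1), $\delta(1,1)/w$ tends to the irrational number $(2-\sqrt2)/4$, and $0.02\ell/w\to0.005$. The multiples of an irrational number are dense modulo 1. So there are a positive integer $i=O(1)$ and an integer $k$ with
$$(k+1)w+i\,\delta(1,1)=m+J,\qquad 0.02\ell\le J\le0.04\ell.$$
Since $\delta(1,1)>0.5\ell$, we have $(k+1)w<m$. Also $k=m/w-O(1)=n^{1/2-o(1)}$.

Apply $\theta^k$. By (R5), all followed robots have level at most $(j+1)w$ after $j$ steps. By (R4), the leader stays in column $(1,1)$ and attains this bound.

Consider a followed robot that ends in another column, at a level above $w$. One step after it was last at level at most $w$, its level is at most $2w$. From then on (R4) applies, so it stays in its final column. By (P1), it gains at most $w-n^{0.4}$ per step there. Its final level is therefore at most
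$$2w+(k-1)(w-n^{0.4})=(k+1)w-(k-1)n^{0.4}<m-n^{0.85}.$$

Call a followed robot *slow* if its level is now below $m-n^{0.85}$, and *fast* otherwise. All fast robots are in column $(1,1)$, and the leader is the highest. The remaining stages use $\tau^{\pm1}$ at most $n^{0.32+o(1)}$ times, and otherwise only $\sigma^{\pm1}$. By (R5), they change any level by at most $n^{0.82+o(1)}$. So slow robots never rise above level $m$, and fast robots never fall to level $w$.

**(Stage 2) Contact.** Apply $\tau^i$. Since $m+J<h(1,n)$, rule (R2) raises all fast robots together within column $(1,1)$. The leader arrives at level $m+J\in B_1$.

**(Stage 3) Retreat.** Split $J-1$ into $\lceil(J-1)/\lfloor n^{0.18}\rfloor\rceil=n^{0.32+o(1)}$ parts that differ by at most 1. The parts take at most two values, both in $[n^{0.1},n^{0.18}]$. By (P4), each value equals $\delta(x,1)$ for some $x\in I$.

For each value in turn, use (5) to carry the leader to the corresponding column $(x,1)$. Then apply $\tau^{-1}$ once for each part of that value.

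All fast robots stay in the plane $y=1$. In that plane, (R2) shows that $\tau^{-1}$ lowers each of them by $\delta(x,1)\ge0$ for its current $x$. Fast robots above level $m$ move in parallel with the leader and stay below it. Those at level at most $m$ are fixed by $\sigma$ and never rise. The leader ends at a cell $c=(x,1,m+1)$ with $x\in I$. Every other followed robot ends at level at most $m$.

Let $g$ be the word formed by the three stages. It has length $O(n)$, and $g(T)\cap S=\{c\}$. The permutation $\beta=(gZ)\sigma(gZ)^{-1}$ has support $g(T)$. Its commutator with $\sigma$ is the required 3-cycle, with $e=\beta c\in g(T)\setminus\{c\}$. ∎

### C. Routing One Robot

A *run* is a power $g^j$ with $g\in\{X,Y,\sigma,\tau,\rho\}$ and $|j|\le n$. The inverse of a run is a run. For regular $y$, define the *belt*
$$R_y=I\times\{y\}\times B_y.$$
In this subsection we follow one robot and ignore what happens to the others.

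**Lemma 6.** *Any cell of $\mathcal D$ can be carried to any cell of $R_1$ by $O(\log n)$ runs.*

*Proof.* Let $y$ be regular. For $x\in I$ and $m<z\le pn-\ell$, property (P2) gives $z\le h(x,n)$ and shows that both (R1) and (R2) apply.

**(Step 1) Within a belt.** In $R_y$, the map $\sigma$ adds 1 to $x$, so one run changes the column arbitrarily. By (P4), there are columns in which $\tau$ has speeds $D=\lceil n^{0.1}\rceil$ and $D+1$.

To reach a prescribed level, first take fewer than $D$ steps of size $D+1$ to correct the residue modulo $D$. There is room for this in at least one direction, since $|B_y|>2D(D+1)$. Then take steps of size $D$. Thus any two cells of $R_y$ are joined by $O(1)$ runs.

**(Step 2) Into a belt.** Suppose that
$$x\in I,\qquad\delta(x,y)\ge1,\qquad m<z\le h(x,n).\tag{6}$$
Rule (R2) applies at all levels between $z$ and $B_y$. Since $\delta(x,y)\le n^{0.4}<|B_y|$, one run of $\tau$ carries $(x,y,z)$ into $R_y$.

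**(Step 3) Between belts.** Let $y\ge2$ be regular. Let $o_1\le\dots\le o_n$ be the row lengths at level $z_0$, so that $a(\bar y,z_0)=o_y$. There is an integer $k$ with
$$y/8\le k\le y/2,\qquad o_k<o_{k+1},\qquad o_y-o_k\ge n^{0.4}.$$
For $y<4$, take $k=1$ and use (P3). Otherwise let $j=\lfloor y/4\rfloor$. By (P3), some $k\in[j,2j)$ has $o_k<o_{k+1}$, and $o_y-o_k\ge o_{4j}-o_{2j}\ge n^{0.4}$.

We have $b(o_k+1,z_0)=n-k$. Hence $Y$ exchanges the cells
$$(o_k+1,\ \bar y,\ z_0)\qquad\text{and}\qquad(o_k+1,\ y-k,\ z_0).$$
Their images under $X$ have first coordinates $o_y-o_k$ and $a(y-k,z_0)-o_k\ge o_y-o_k$. By (P3), both numbers lie in $[n^{0.4},n^{0.6}]$. For such $x$ we have $b(x,z_0)=n$, so one more $Y$ moves the first image from row $\bar y$ to row $y$.

By (P4), both resulting cells satisfy (6), in rows $y$ and $y-k$ respectively. So $O(1)$ runs join $R_y$ to $R_{y-k}$. Since $y-k\le7y/8$, we reach $R_1$ after $O(\log n)$ such jumps.

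**(Step 4) Out of the interior.** A cell of $\mathcal D$ has level in $(w,m]$. After applying $X$ and $Y$ if needed, we may assume that $\eta n\le x\le n/2-\eta n$ and that $y$ is regular.

Apply $\rho$ until the level first reaches $pn-1.3\ell$. As long as $x\le n/2-\eta n/2$, (R3) and (P5) show that each step raises the level by between $n^{0.4}$ and $0.3\ell$. The coordinate $x$ does not change on full levels. By (P2), it increases by at most $n^{0.6}$ in each of the $O(\ell/n^{0.4})$ later steps. The total drift is less than $\eta n/2$, so the condition on $x$ persists. We end at a level $z\in[pn-1.3\ell,\,pn-\ell]$.

By (P2), $\sigma$ now moves the robot to the right in steps of size $1\le\varepsilon(y,z)<n^{0.4}$. By (P3), the interval $(a(\bar y,z_0),\,a(y,z_0)]$ lies in $I$, lies to the right of the robot, and has at least $n^{0.4}$ elements. So one run of $\sigma$ lands in it. Every $x$ in that interval has $h(x,y)\ge z_0>h(x,\bar y)$. Thus (6) holds, and Steps 2, 3 and 1 finish the route. ∎

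### D. Arbitrary Permutations

To conjugate the 3-cycle along a route, we must keep track of its other two cells. Before each run, we park them on a pair of cells that the run preserves.

We use the standard fact that 3-cycles whose supports form a connected hypergraph generate the alternating group on the union of those supports. When there are $O(1)$ such 3-cycles, each element of that group is a product of $O(1)$ of them.

**Lemma 7.** *There are disjoint pairs of cells $A_1,A_2,A_3$, with union $F$ disjoint from $\mathcal D$ and with $A_1\subseteq R_1$, such that:*

*(a) every even permutation of $F$ has cost $O(n)$;*

*(b) each of $X,Y,\sigma,\tau,\rho$ maps one of the three pairs onto itself;*

*(c) if $t$ runs carry a cell $u\notin F$ into $F$, then the 3-cycles on $A_1\cup\{u\}$ have cost $O(tn)$.*

*Proof.* By (P1), level $m+1$ is a full square with the corner $(n,n)$ removed. For $2\le y\le n$, the four letters of $\sigma$ act on this level as
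$$(1,y)\mapsto(1,\bar y)\mapsto(n,\bar y)\mapsto(n,y-1)\mapsto(1,y-1).$$
Together with (5), this shows that every cell of level $m+1$ with $x=1$ or $y=1$ equals $\sigma^jc$ for some $|j|\le2n$. The map $\sigma$ fixes $e$. So conjugating the 3-cycle of Lemma 5 puts each such cell in a 3-cycle of cost $O(n)$ together with $e$.

Put
$$A_1=\{(n_0,1,m+1),(\bar n_0,1,m+1)\},\qquad A_2=\{(1,n_0,m+1),(1,\bar n_0,m+1)\}.$$
The map $X$ exchanges the cells of $A_1$, and $Y$ exchanges those of $A_2$. By (P7), (R3) and (R2), $\rho$ fixes $A_1$ and $\tau$ fixes $A_2$.

Let $A'$ consist of two cells $(x,1,m+1)$ with $n^{0.4}\le x\le n^{0.6}$, and put $A_3=\tau^{-1}A'$. By (P4) and (R2), the cells of $A_3$ have level at most $m$, so $\sigma$ fixes them. This proves (b). All six cells have $x=1$ or $z>pn-\eta n$, so they lie outside $\mathcal D$.

The 3-cycles through $e$ show that all even permutations of $A_1\cup A_2\cup A'$ have cost $O(n)$. Conjugating by $\tau^{-1}$ gives the same bound on $A_2\cup A_3$. Together these prove (a).

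For (c), stop the route when it first enters $F$, and work backward along it. Suppose a run $g$ sends $u'\notin F$ to $u''$, and let $A_i$ be a pair preserved by $g$. Then $u''\notin A_i$. Conjugation by $g^{-1}$ turns a 3-cycle on $A_i\cup\{u''\}$ into one on $A_i\cup\{u'\}$. Conjugation by an even permutation of $F$ then replaces $A_i$ by whichever pair is needed next, and fixes $u'$.

The first 3-cycle is supplied by (a), and each run adds $O(n)$ to the cost. The other 3-cycle on the same three cells is the inverse, which has the same cost. ∎

*Proof of Theorem 1.* By (P1), $\mathcal D$ lies in the full levels of $P$. We have $|\mathcal D|=pn^3-O(n^{2.99})$, and whp $N=pn^3+O(n^2)$. This proves part 1.

By Lemmas 6 and 7, the 3-cycles on $A_1\cup\{u\}$ have cost $O(n\log n)$ for every $u\in\mathcal D$. Any 3-cycle of $\mathcal D$ is a product of $O(1)$ of these. Any even permutation of $\mathcal D$ is a product of at most $|\mathcal D|$ 3-cycles. The total cost is $O(Nn\log n)=O(N^{4/3}\log N)$.

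The parameters in Lemma 5 can be found by direct search. The routes can be found by breadth-first search in the graph on $P$ whose edges are runs. This proves part 3. ∎

## VI. Limits and Random Commands

### A. What Cannot Be Improved

*The third dimension is needed.* In the plane there are only the involutions $X$ and $Y$. Every word that returns the pile to its corner is then a power of $XYXY$, as in [6].

*Some assumption on the swarm is needed.* If the pile is a rectangular block, then $X,Y,Z$ commute. Every word that returns it to its corner acts trivially.

*Odd permutations are impossible.* A word that uses each letter an even number of times has sign $+1$.

*Some robots may be stuck.* Let $n$ be odd, and consider the robots in the central column at levels in $(w,m]$. The maps $X$ and $Y$ fix their cells, and also the images of those cells under $Z$. Each of these robots is confined to at most two cells of $P$.

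*Some permutations need $\Omega(N\log N)$ moves.* There are $|\mathcal D|!/2$ targets and only $3^t$ words of length $t$.

### B. Shuffling

Theorem 1 requires knowledge of the pile. Mixing the robots does not.

**Theorem 8.** *Fix $0<p<1$. Whp there is a set $\Delta$ with $\mathcal D\subseteq\Delta\subseteq P$ that is invariant under $X,Y,Z$, and on which they generate the alternating or the symmetric group. After $N^6$ independent uniformly random moves, the permutation induced on $\Delta$ is within $o(1)$ of uniform on that group, in total variation.*

*Proof.* Let $\Delta$ be the orbit of $c$ under
$$\langle X,Y,\tau,\rho\rangle=\langle X,Y,ZXZ,ZYZ\rangle.$$
It contains $F$, and by Lemma 6 it contains $\mathcal D$. Since $Z$ normalizes this group, $Z(\Delta)$ is also an orbit. It equals $\Delta$ because $|\Delta|>N/2$.

Every cell of $\Delta$ reaches $F$ in at most $N$ runs. By Lemma 7, every even permutation of $\Delta$ therefore has cost $O(nN^2)$. So the induced group is alternating or symmetric, and its Cayley graph has diameter $O(N^{7/3})$.

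A random move applies the identity with probability $1/2$, and each of $X,Y,Z$ with probability $1/6$. For a symmetric random walk on a finite group, the spectral gap is at least the smallest generator probability divided by the squared diameter [13]. Here the gap is $\Omega(N^{-14/3})$, and laziness makes all eigenvalues nonnegative. After $N^6$ moves, the distance from uniform is at most $\sqrt{N!}\,\exp(-\Omega(N^{4/3}))=o(1)$. ∎

## VII. Conclusions

For a random swarm of fixed density in a cubical box, the third dimension replaces the design of obstacles. Global moves realize every even permutation of almost all robots, in a subquadratic number of moves and in a volume linear in the size of the swarm. The result concerns the idealized grid model and is asymptotic. We have not optimized the exponents, and the proof needs very large $n$.

Several questions remain. The worst-case number of moves lies between $N\log N$ and $N^{4/3}\log N$, up to constant factors. We do not know the true number of uncontrollable robots, or how sparse a swarm can be before control is lost. It would also be useful to have one short command sequence that performs a given permutation for almost all fillings at once, since the controller would then need no sensing.
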